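# A Nearly Exact Submodular Extension for the Kleinberg–Tardos Potts Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-class log-supermodular inference encodes labelings as sets, extends the energy to a submodular function, and optimizes over its base polytope. For Potts energies the usual extension reproduces the standard linear programming relaxation. On the $L$-label model of Kleinberg and Tardos, this relaxation certifies $L/2$ while the minimum energy is $L-1$.

We show that on this model almost all of the loss comes from the representation. For $L\ge 25$ we construct a submodular extension, over a richer encoding, that certifies $L-11$. It is built from ranks of linear systems and can be evaluated in polynomial time when $L-1$ is prime. The remaining gap is optimal up to a constant factor, since no encoding certifies more than $L-3/2$. After adding one background label, our relaxation is exact, while every extension in the usual encoding loses a factor of at least $2-24/L$. The results concern these two families of models and do not improve the worst-case ratio over all Potts energies.

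## 1 Introduction

Submodularity provides tractable bounds for models whose interactions are too large for message passing. Djolonga & Krause (2014) bounded the partition function of a binary log-supermodular model by a convex program over a base polytope. Zhang (2015) and Zhang et al. (2015) carried this approach to many classes. They use one ground element for each variable–label pair and restrict the distribution to the sets that encode labelings. A single program with a smoothing parameter then serves both marginal and MAP inference.

The distribution determines neither the encoding nor the values of the submodular function on the remaining sets. Both choices affect the bound, and they have been studied in two main settings.

The first is binary. Kolmogorov (2010, Theorem 11) proved that for a pairwise binary energy, roof duality dominates every other bisubmodular relaxation. There, no choice of extension improves on the standard linear program (LP). Windheuser et al. (2012) extended generalized roof duality to linearly ordered labels.

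The second is the Potts model. Pansari et al. (2018) identified the usual cut extension with the LP of Kleinberg & Tardos (2002). They argued that it is worst-case optimal, using the Unique Games hardness result of Manokaran et al. (2008). They also added ground elements for groups of labels in order to represent tree metrics. A related Lagrangian use of submodular minimization appears in Osokin & Vetrov (2015).

The LP can be tightened by adding constraints on clusters of variables (Sontag et al., 2008), but that changes the form of the inference problem. We ask how much can be gained by changing only the encoding and the submodular function. For Potts energies with nonnegative costs, the LP certifies at least half of the minimum (Kleinberg & Tardos, 2002), so the gain is at most a factor of 2. In this paper, we attain this factor asymptotically, on the model that Kleinberg and Tardos used to show that their analysis is tight.

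**Contributions.**

- A method for building submodular extensions from ranks of linear systems. With three labels, it improves on the LP by a constant on frustrated cycles of any length.
- An extension of the Kleinberg–Tardos model with gap at most $10$ for all $L\ge25$, and an exact extension of a variant with a background label (Theorem 1).
- Limits on the Kleinberg–Tardos model: the gap is at least $L/2-1$ in the usual encoding and at least $1/2$ in every encoding (Theorem 2).
- Consequences for the partition function and the marginals under weak smoothing.

## 2 Preliminaries: submodularity and interpolation

We write $[\,\cdot\,]$ for the indicator of a condition. For $F:2^V\to\mathbb R$ and $v\notin A$, let $F(v\mid A)=F(A\cup\{v\})-F(A)$. The function is submodular if these gains are nonincreasing in $A$. Equivalently, $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$ for all $A,B$. Two standard examples are the directed cut $[u\in A][v\notin A]$ and the rank of a set of vectors. The Lovász extension

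$$z\mapsto\int_0^1F(\{v:z_v>\theta\})\,d\theta,\qquad z\in[0,1]^V,$$

is convex when $F$ is submodular (Lovász, 1983).

For a set $T$ of $n$ real numbers, let $\ell^T_t$, $t\in T$, be the Lagrange basis polynomials. Let $\mathcal P_n$ be the space of symmetric polynomials $P(X,Y)$ of degree less than $n$ in each variable. Its dimension is $\binom{n+1}2$. The next fact is standard in verifiable secret sharing, where bivariate consistency checks go back to Ben-Or et al. (1988).

**Claim 1.** *Let $S$ be a set of at least $n$ real numbers. Let $p_a$, $a\in S$, be polynomials of degree less than $n$ with $p_a(b)=p_b(a)$ for all $a,b\in S$. Then exactly one $P\in\mathcal P_n$ satisfies $p_a=P(a,\cdot)$ for all $a\in S$.*

*Proof.* Choose $T\subseteq S$ of size $n$. Interpolation forces $P(X,Y)=\sum_{t\in T}\ell^T_t(X)p_t(Y)$. This polynomial is symmetric on $T\times T$ and hence symmetric. For $a\in S$ and $t\in T$ we have $p_a(t)=p_t(a)=P(a,t)$. Thus $p_a=P(a,\cdot)$. □

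## 3 Modeling with tests and ranks

### 3.1 Approach

**Encodings.** Consider an energy $E$ on labelings $x\in\mathcal L^N$. A *test* $v_{i,S}$ is a ground element that stands for the condition $x_i\in S$. We often name a test by its condition. An *encoding* is a finite family $V$ of tests, with repetitions allowed, and $A_x\subseteq V$ denotes the tests that $x$ passes.

Every scheme that represents the label of each variable by a subset of its own ground elements has this form. The *one-hot encoding* of Zhang (2015) consists of the tests $x_i=a$.

An *extension* of $E$ is a submodular function $F:2^V\to\mathbb R$ with $F(A_x)=E(x)$ for **every** labeling $x$.

**Bounds.** Let $\Delta$ be the product of $N$ probability simplices on $\mathcal L$. A point $w\in\Delta$ gives the test $v_{i,S}$ the weight $\sum_{a\in S}w_{ia}$. Let $A_\theta(w)$ be the set of tests of weight greater than $\theta$, and let $H(w)$ be the sum of the entropies of the $w_i$. For $\epsilon\ge0$ define

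$$f(w)=\int_0^1F(A_\theta(w))\,d\theta,\qquad R_\epsilon(F)=\min_{w\in\Delta}\ f(w)-\epsilon H(w).\tag{3.1}$$

In the one-hot encoding, this is program (5.5) of Zhang (2015). Clearly $R_0(F)\le\min E$, and we call the difference the *gap* of $F$.

For a Potts energy $\sum_ic_i(x_i)+\sum_{i<j}\lambda_{ij}[x_i\ne x_j]$ with $\lambda_{ij}\ge0$, the usual *cut extension* $F_0$ is a sum of cut functions, one per label, plus the unary costs. It gives the LP objective

$$f_0(w)=\sum_{i,a}c_i(a)w_{ia}+\frac12\sum_{i<j}\lambda_{ij}\sum_a|w_{ia}-w_{ja}|.\tag{3.2}$$

**Guarded systems.** A *guarded system* is a finite homogeneous linear system with the following additional data. Each unknown has one test as its guard, and each equation has one or two tests as guards. An unknown or equation is *active* at $A\subseteq V$ if all its guards lie in $A$. Put

$$\nu(A)=\#\{\text{active unknowns}\}-\operatorname{rank}\{\text{active equations}\}.$$

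The rank is taken in the space of all unknowns, so $\nu$ is defined on every set. If the active equations involve only active unknowns, then $\nu(A)$ is the dimension of their solution space in those unknowns.

Each equation $e$ with two guards $u,v$ also receives a penalty. This is either the *symmetric* or the *directed* penalty:

$$\pi_e(A)=\tfrac12\bigl|[u\in A]-[v\in A]\bigr|\qquad\text{or}\qquad\pi_e(A)=[u\in A][v\notin A].$$

**Claim 2.** *For every guarded system and every constant $d$, the function*

$$G=d-\nu+\sum_e\pi_e\tag{3.3}$$

*is submodular.*

*Proof.* Let $Q(A)$ be the set of active equations, and let $Q_2$ be the set of equations with two guards. Either penalty equals a modular function minus $[u\in A][v\in A]$. Up to a constant and a modular function, $G(A)$ therefore equals $\psi(Q(A))$, where

$$\psi(Q)=\operatorname{rank}Q-|Q\cap Q_2|.$$

The function $\psi$ is submodular, and adding an equation of $Q_2$ never increases it. We have $Q(A\cap B)=Q(A)\cap Q(B)$. Moreover, $Q(A\cup B)$ is obtained from $Q(A)\cup Q(B)$ by adding equations of $Q_2$. Hence

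$$\psi(Q(A\cup B))+\psi(Q(A\cap B))\le\psi(Q(A))+\psi(Q(B)).\qquad\square$$

We will design systems with $\nu(A_x)=d$ for every labeling $x$. On labelings, $G$ is then just the sum of its pairwise penalties. On a level set $A_\theta(w)$ at which nothing is active, however, $G$ is at least $d$. Such level sets raise the bound.

### 3.2 Example

**A frustrated cycle with three labels.** Let $\mathcal L=\mathbb Z_3$, $N\ge3$, and

$$E(x)=\sum_{i<N}[x_{i+1}\ne x_i]+[x_1\ne x_N+1].$$

The minimum is $1$. The standard LP has value $0$, since uniform marginals can be coupled at no cost on each edge.

Take unknowns $y_{i,a}$ guarded by $x_i\ne a$. For $a\ne b$, add the equation $y_{i,a}=y_{i,b}$ with guard $x_i\notin\{a,b\}$. Also add $y_{i,a}=y_{i+1,a}$ for $i<N$, and $y_{N,a}=y_{1,a+1}$. Each of these last equations has the guards of its two unknowns and a symmetric penalty.

At a labeling, each variable has two active unknowns, which are equated. Neighboring variables are joined by at least one active equation. Thus $\nu=1$, and the penalties add up to $E$. So (3.3) with $d=1$ is an extension.

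This extension is invariant under adding $1$ to all labels. By convexity, the uniform point minimizes (3.1) for $\epsilon=0$. At that point all penalties vanish on every level set. For $\theta\ge2/3$ nothing is active and $G=1$. For $\theta<2/3$ all unknowns are active and are joined in one cycle of length $3N$, so $G=0$. Hence $R_0(G)=1/3$ for every $N$.

## 4 MAP inference

### 4.1 Formulation

The Kleinberg–Tardos model has $L$ variables, labels $\{1,\dots,L\}$, and energy

$$E(x)=L\sum_i[x_i=i]+\sum_{i<j}[x_i\ne x_j].\tag{4.1}$$

We have replaced the infinite unary costs of the original example by $L$. A constant labeling costs $L$, and every other labeling cuts at least $L-1$ edges. The labeling $(2,1,\dots,1)$ shows that $\min E=L-1$.

The *background variant* has one more label, called $0$, and energy

$$E^\circ(x)=\beta\sum_i[x_i=0]+L\sum_i[x_i=i]+\sum_{i<j}[x_i\ne x_j],\qquad\beta=1-\frac{12}L.\tag{4.2}$$

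**Theorem 1.** *Let $L\ge25$.*

*(a) In a suitable encoding, $E$ has an extension $F$ with $R_0(F)\ge L-11$.*

*(b) In a suitable encoding, $E^\circ$ has an extension $F^\circ$ with*

$$f^\circ(w)\ge L-12+\frac1L\sum_i(1-w_{i0})\qquad\text{for all }w\in\Delta.$$

*Thus $R_0(F^\circ)=\min E^\circ=L-12$, and the all-background labeling is the unique minimizer of the relaxation.*

*If $L-1$ is prime, both encodings have size polynomial in $L$, and both extensions can be evaluated in time polynomial in $L$.*

The next theorem shows that the change of encoding is necessary, and that a constant gap in part (a) is unavoidable.

**Theorem 2.** *Let $L\ge3$.*

*(a) Every extension of $E$ or $E^\circ$ in the one-hot encoding has $R_0\le L/2$.*

*(b) Every extension of $E$, in any encoding, has $R_0\le L-3/2$.*

We construct the extensions and prove Theorem 1 below. Theorem 2 is proved in Appendix A.2. Its part (b) is essentially an application of Kolmogorov's binary theorem.

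### 4.2 Construction

We treat both models together. For (4.1), omit the label $0$ throughout.

**Reparameterization.** Define $u_i(0)=\beta$, $u_i(i)=1$, and $u_i(a)=1/2$ for all other labels $a$. Define also

$$r_{ij}(s,t)=[s\ne t]+[s=i]+[t=j]-\tfrac12[s=j]-\tfrac12[t=i].\tag{4.3}$$

Summing over pairs shows that the energy equals

$$\sum_iu_i(x_i)+\sum_{i<j}r_{ij}(x_i,x_j).\tag{4.4}$$

The unary part accounts for the LP bound $L/2$. We use the pairwise part to pay the penalties of a guarded system.

**The system.** Set

$$g=\Bigl\lfloor\frac{L+6}4\Bigr\rfloor,\qquad n=g-3,\qquad d=\binom{n+1}2,\qquad J=\{1,\dots,g\},\qquad K=\{g+1,g+2\}.$$

The members of $J$ and $K$ index both variables and labels. We call the two variables in $K$ *hubs*. The unknowns are:

- the $n$ coefficients of a polynomial $p_{h,a}$ of degree less than $n$, each guarded by $x_h\ne a$, for $h\in K$ and $a\in J$;
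- a scalar $y_{b,a}$, guarded by $x_b\ne a$, for distinct $a,b\in J$.

In the following equations, $h\in K$ and $a,b\in J$ are distinct.

| | Equation | Guards | Penalty |
|---|---|---|---|
| (E1) | $p_{h,a}(b)=p_{h,b}(a)$ | $x_h\notin\{a,b\}$ | none |
| (E2) | $p_{g+1,a}=p_{g+2,a}$ | $x_{g+1}\ne a$ and $x_{g+2}\ne a$ | symmetric |
| (E3) | $y_{b,a}=p_{h,a}(b)$ | $x_b\ne a$ and $x_h\ne a$ | symmetric |
| (E4) | $y_{b,a}=y_{a,b}$ | $x_b\ne a$ and $x_a\ne b$ | symmetric |
| (E5) | $y_{b,a}=\sum_{t\in T}\ell^T_t(a)\,p_{h,t}(b)$ | $x_b=c$ and $x_h\notin T$ | directed |

Line (E2) stands for $n$ scalar equations for each $a$. Line (E4) occurs once for each unordered pair $\{a,b\}$. Line (E5) occurs once for each $h,a,b$ and each label $c\notin\{a,h\}$. In it, $T$ is a fixed $n$-element subset of $J\setminus\{a,b,c\}$, and the penalty at a labeling is $[x_b=c][x_h\in T]$.

Every $P\in\mathcal P_n$ gives a solution of all the equations, namely

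$$p_{h,a}=P(a,\cdot),\qquad y_{b,a}=P(a,b).\tag{4.5}$$

**Claim 3.** *For every labeling $x$, we have $\nu(A_x)=d$.*

*Proof.* The guards show that active equations involve only active unknowns. Take a solution of the active system.

At hub $h$, the polynomials $p_{h,a}$ with $a\in J\setminus\{x_h\}$ are active, and so are all equations (E1) between them. By Claim 1 they come from a unique $P_h\in\mathcal P_n$. At least $g-2\ge n$ labels have active polynomials at both hubs. Hence (E2) forces the two $P_h$ to be the same polynomial $P$.

Now let $y_{b,a}$ be active, so that $x_b\ne a$. Since there are two hubs, we can choose $h\in K$ with $h\ne x_b$. If $x_h\ne a$, then (E3) is active. If $x_h=a$, then (E5) with $c=x_b$ is active, because $a\notin T$. In either case $y_{b,a}=P(a,b)$.

The solutions are therefore exactly the restrictions of (4.5), and each one determines $P$. □

Call $w\in\Delta$ *symmetric* if there are numbers $\omega,\alpha,q$ such that, for every $i$,

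$$w_{i0}=\omega,\qquad w_{ii}=\alpha,\qquad w_{ia}=q\quad(a\notin\{0,i\}).$$

Let $G$ be the function (3.3) of our system.

**Claim 4.** *If $w$ is symmetric, then $\int_0^1G(A_\theta(w))\,d\theta\ge dq$.*

*Proof.* The guards of all unknowns and of (E2)–(E4) have weight $1-q$. Every other equation has a guard of weight at most $1-q$. For $\theta\ge1-q$ nothing is active, so $\nu=0$.

For $\theta<1-q$, all unknowns and all equations (E2)–(E4) are active. Equations (E3) and (E4) give

$$p_{h,a}(b)=y_{b,a}=y_{a,b}=p_{h,b}(a).$$

So (E1) holds whether or not it is active. By Claim 1, (E2) and (E3), every solution has the form (4.5). These solutions satisfy all other equations, and hence $\nu=d$.

The integral of $d-\nu$ is therefore $dq$, and the penalties are nonnegative. □

**Averaging.** Let $\Gamma$ be a 3-transitive permutation group on $\{1,\dots,L\}$. If $L-1$ is prime, take $\mathrm{PGL}_2(\mathbb F_{L-1})$ acting on the projective line, which has order $L(L-1)(L-2)$. Otherwise take the symmetric group.

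The group acts on variables and labels simultaneously and fixes the label $0$. It sends the test $v_{i,S}$ to $v_{\gamma i,\gamma S}$. Let $V$ consist of all images of the guards, together with all tests $x_i=a$ and $x_i\ne a$. Define

$$\bar G(A)=\frac{\Lambda}{|\Gamma|}\sum_{\gamma\in\Gamma}G(\gamma^{-1}A),\qquad\Lambda=\frac{L(L-1)(L-2)}{(L+4)\,g(g-1)}.$$

Let $\bar\pi_{ij}(s,t)$ be the total weighted penalty in $\bar G$ of the equations whose guards belong to variables $i$ and $j$, evaluated at $x_i=s$ and $x_j=t$. By Claim 3,

$$\bar G(A_x)=\sum_{i<j}\bar\pi_{ij}(x_i,x_j).\tag{4.6}$$

The energy can pay for these penalties. The count is given in Appendix A.1.

**Claim 5.** *For all $i\ne j$ and all labels $s,t$, we have $\bar\pi_{ij}(s,t)\le r_{ij}(s,t)$.*

*Proof of Theorem 1.* Put $F^-(A)=\sum_{i,a}u_i(a)[v_{i,\{a\}}\in A]+\bar G(A)$ and

$$F(A)=F^-(A)+\sum_{i<j}\sum_{s,t}\bigl(r_{ij}(s,t)-\bar\pi_{ij}(s,t)\bigr)\,[v_{i,\{s\}}\in A]\,[v_{j,\mathcal L\setminus\{t\}}\notin A].$$

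By Claim 2, $F^-$ is submodular. By Claim 5, the added terms are directed cuts with nonnegative weights. So $F$ is submodular and $F\ge F^-$. By (4.4) and (4.6), $F$ agrees with the energy on every labeling.

Let $w\in\Delta$, and let $\bar w$ be its average over $\Gamma$. Then $\bar w$ is symmetric, with $\omega=\frac1L\sum_iw_{i0}$ and $\omega+\alpha+(L-1)q=1$. The function $f^-$ is convex and $\Gamma$-invariant. Claim 4 therefore gives

$$f(w)\ge f^-(w)\ge f^-(\bar w)\ge L\beta\omega+L\alpha+\Bigl(\frac L2+\frac{\Lambda d}{L-1}\Bigr)(L-1)q.$$

Since $g\ge L/4$,

$$\frac{\Lambda d}{L-1}=\frac L2\cdot\frac{L-2}{L+4}\cdot\frac{(g-2)(g-3)}{g(g-1)}\ge\frac L2\Bigl(1-\frac6L\Bigr)\Bigl(1-\frac4g\Bigr)\ge\frac L2-11.$$

It follows that

$$f(w)\ge L\beta\omega+(L-11)(1-\omega).$$

Without the background label, $\omega=0$ and we obtain (a). With it, the right side equals $L-12+(1-\omega)$. The all-background labeling has energy $L-12$, which gives (b).

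The system has $O(L^3)$ equations, with rational coefficients of polynomial bit length. When $L-1$ is prime, $|\Gamma|\le L^3$. Then $V$ has polynomial size, and evaluating $F$ takes polynomially many rank computations and cut evaluations. □

## 5 Smoothed MAP and marginal inference

For $\epsilon>0$, let $\Phi_\epsilon=-\epsilon\log\sum_x\exp(-E(x)/\epsilon)$. Evaluate (3.1) at the marginals of the corresponding Gibbs distribution. Convexity of $f$ and subadditivity of entropy give $R_\epsilon(F)\le\Phi_\epsilon$. Thus $-R_\epsilon(F)/\epsilon$ is an upper bound on the log-partition function of $E/\epsilon$.

The inference program keeps its original form. Let $V_{i,a}$ be the set of tests of variable $i$ that label $a$ passes, and let $\mathcal B$ be the base polytope of $F-F(\emptyset)$. The minimax theorem gives

$$R_\epsilon(F)=F(\emptyset)-\min_{s\in\mathcal B}\ \epsilon\sum_i\log\sum_a\exp\bigl(-s(V_{i,a})/\epsilon\bigr).$$

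So the Frank–Wolfe method of Zhang (2015) applies, with one run of the greedy algorithm per step.

**Claim 6.** *Let $L\ge25$.*

*(a) For the model (4.1) and $0<\epsilon\le1/(L\log L)$, the extension of Theorem 1 has error $\Phi_\epsilon-R_\epsilon(F)\le11$. Every one-hot extension has error at least $L/2-2$.*

*(b) For the model (4.2), let $\epsilon\to0$. At every variable, the true probability of the background label tends to $1$, and so does its estimate from $F^\circ$. Its estimate from the cut extension tends to $0$.*

*Proof.* For (a), use $0\le\epsilon H\le1$ and $L-2\le\Phi_\epsilon\le L-1$. Theorem 1 gives $R_\epsilon(F)\ge L-12$. Theorem 2 gives $R_\epsilon\le L/2$ for one-hot extensions.

For (b), entropy is bounded, so every limit point of the smoothed minimizers minimizes the unsmoothed objective. Theorem 1(b) settles the claim for $F^\circ$. It also shows that the MAP labeling is unique, which settles the claim for the true marginals.

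For the cut extension, keep only the labels $i$ and $j$ on the edge $\{i,j\}$ in (3.2). That edge contributes at least $\frac12(w_{ij}-w_{jj})+\frac12(w_{ji}-w_{ii})$. Summing over edges and adding the unary costs gives

$$f_0(w)\ge\frac L2+\Bigl(\beta-\frac12\Bigr)\sum_iw_{i0}.$$

Here $\beta>1/2$, and $\min f_0\le L/2$ by Theorem 2. Hence every minimizer has $w_{i0}=0$ for all $i$. □

## 6 Conclusion

On the Kleinberg–Tardos model with $L\ge25$, the smallest gap achievable over all encodings and submodular extensions lies between $1/2$ and $10$. In the one-hot encoding it is at least $L/2-1$. On the background variant, the same construction gives exact MAP inference. The LP value, which limits every submodular extension of a binary pairwise energy, can therefore be exceeded on Potts models by asymptotically the largest possible factor.

**Future work.** We have not determined the best ratio that extensions can guarantee on all Potts models with nonnegative costs. Theorem 2(b) with $L=3$ shows that it is at least $4/3$, and the cut extension achieves $2$. Our construction uses the symmetry and density of the model, and its evaluation cost is a large polynomial. It would be useful to find cheap rank terms, such as the one in Section 3.2, automatically from a fractional solution.

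## A Appendix

### A.1 Proof of Claim 5

Choose $\gamma\in\Gamma$ uniformly. For distinct $i,j,a\in\{1,\dots,L\}$, 3-transitivity gives

$$\Lambda\Pr[i,j\in\gamma J]=\frac{L-2}{L+4},\qquad\Lambda\Pr[i,a\in\gamma J,\ j\in\gamma K]=\frac2{L+4},$$

$$\Lambda\Pr[\gamma K=\{i,j\},\ a\in\gamma J]=\frac2{(L+4)(g-1)}.$$

We bound the contribution of each type of equation to $\bar\pi_{ij}(s,t)$.

**Equations (E4).** These contribute

$$\frac{L-2}{2(L+4)}\,\bigl|[s=j]-[t=i]\bigr|.$$

**Equations (E2) and (E3).** For each label $a\notin\{0,i,j\}$, these contribute a multiple of $|[s=a]-[t=a]|$. In (E3) either variable can be the hub, and (E2) consists of $n$ equations. The coefficient is therefore

$$\frac12\Bigl(\frac4{L+4}+\frac{2n}{(L+4)(g-1)}\Bigr)\le\frac3{L+4}.$$

**Equations (E5).** Suppose that $j$ is the hub. The conditions $c\ne h$ and $T\cap\{a,b,c\}=\emptyset$ show that a nonzero penalty requires $s\ne j$, $t\ne i$ and $s\ne t$. It also requires $i,t\in\gamma J$. The label $c$ is determined by $s$, and there are at most $g-2$ choices of $a$. The case in which $i$ is the hub is symmetric. So the contribution vanishes unless $s\ne j$, $t\ne i$ and $s\ne t$, and it is always at most

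$$\frac{4(g-2)}{L+4}.$$

We now compare with (4.3) in four cases.

1. If $s=j$ and $t=i$, all contributions vanish and $r_{ij}(s,t)=0$.

2. If exactly one of these two equalities holds, then $r_{ij}(s,t)=1/2$. At most one label contributes to (E2) and (E3), so
$$\bar\pi_{ij}(s,t)\le\frac{L-2}{2(L+4)}+\frac3{L+4}=\frac12.$$

3. If neither holds and $s=t$, all contributions vanish and $r_{ij}(s,t)=0$.

4. If neither holds and $s\ne t$, then $r_{ij}(s,t)\ge1$. By the choice of $g$,
$$\bar\pi_{ij}(s,t)\le\frac{6+4(g-2)}{L+4}\le1.$$

This proves the claim. □

### A.2 Proof of Theorem 2

We first compare an arbitrary extension with the cut extension at points that are uniform on lists of equal size. For lists of size two, the comparison is a case of Kolmogorov (2010, Theorem 11). We write $(i,a)$ for the test $x_i=a$.

**Lemma 1.** *Consider a Potts energy with cut extension $F_0$, and lists $B_i\subseteq\mathcal L$ of a common size $k\ge2$. Let $B=\{(i,a):a\in B_i\}$, and let $w_i$ be uniform on $B_i$. If $F:2^B\to\mathbb R$ is submodular and agrees with the energy on all labelings inside $B$, then*

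$$\frac1kF(B)+\frac{k-1}kF(\emptyset)\le f_0(w).$$

*Proof.* Put $D=F-F_0$, which vanishes on labelings inside $B$. The gain of $(i,a)$ under $F_0$ depends only on elements with label $a$. Hence its gain under $D$ cannot increase when elements with other labels are added.

Fix a labeling $X=\{(i,x_i)\}\subseteq B$, and let $X_{<i}$ be its part on the variables before $i$. Delete the elements of $B\setminus X$ from $B$ one at a time, in increasing order of their variables. Let $C$ be the set just after $(i,a)$ is deleted.

Form $Y$ by adding to $X_{<i}$ one element $(j,y_j)$ for each $j>i$. Take $y_j=a$ if $a\in B_j$, and otherwise take any $y_j\in B_j\setminus\{x_i\}$. Then $X_{<i}\subseteq Y\subseteq C$. The set $C\setminus Y$ has no element with label $a$, and $Y\setminus X_{<i}$ has no element with label $x_i$. Adding either $(i,a)$ or $(i,x_i)$ to $Y$ gives a labeling. Therefore

$$D((i,a)\mid C)\le D((i,a)\mid Y)=D((i,x_i)\mid Y)\le D((i,x_i)\mid X_{<i}).$$

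Each variable has $k-1$ deletions. Summing over them gives

$$D(B)-D(X)\le(k-1)\bigl(D(X)-D(\emptyset)\bigr).$$

Since $D(X)=0$ and $f_0(w)=\frac1kF_0(B)+\frac{k-1}kF_0(\emptyset)$, the lemma follows. □

*Proof of Theorem 2.* For (a), take $B_i=\{1,\dots,L\}\setminus\{i\}$. In the one-hot encoding, the left side of Lemma 1 is $f(w)$. The unary costs vanish at $w$, and each edge contributes $1/(L-1)$ to (3.2). Thus $f(w)\le L/2$.

For (b), take $B_1=\{2,3\}$, $B_2=\{1,3\}$, and $B_i=\{1,2\}$ for $i\ge3$. The unary costs again vanish. The $2L-3$ edges that meet variable $1$ or $2$ each contribute $1/2$, and the others contribute nothing. So $f_0(w)=L-3/2$.

Let $F$ be an extension in any encoding. For $B_i=\{a,b\}$, map the four subsets of $B_i$ to sets of tests by

$$\emptyset\mapsto V_{i,a}\cap V_{i,b},\qquad\{a\}\mapsto V_{i,a},\qquad\{b\}\mapsto V_{i,b},\qquad\{a,b\}\mapsto V_{i,a}\cup V_{i,b}.$$

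Together these maps define $\varphi:2^B\to2^V$, which preserves unions and intersections. Hence $F\circ\varphi$ satisfies the assumptions of Lemma 1 with $k=2$. The level sets of $w$ are $\varphi(B)$ for $\theta<1/2$ and $\varphi(\emptyset)$ for $1/2\le\theta<1$. Consequently

$$f(w)=\tfrac12F(\varphi(B))+\tfrac12F(\varphi(\emptyset))\le L-\tfrac32.\qquad\square$$

## Bibliography

Ben-Or, Michael, Goldwasser, Shafi, and Wigderson, Avi. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *ACM Symposium on Theory of Computing*, 1988.

Djolonga, Josip and Krause, Andreas. From MAP to marginals: Variational inference in Bayesian submodular models. In *Advances in Neural Information Processing Systems*, 2014.

Kleinberg, Jon and Tardos, Éva. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49(5):616–639, 2002.

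Kolmogorov, Vladimir. Generalized roof duality and bisubmodular functions. *arXiv:1005.2305*, 2010.

Lovász, László. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pp. 235–257. Springer, 1983.

Manokaran, Rajsekar, Naor, Joseph, Raghavendra, Prasad, and Schwartz, Roy. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In *ACM Symposium on Theory of Computing*, 2008.

Osokin, Anton and Vetrov, Dmitry. Submodular relaxation for inference in Markov random fields. *arXiv:1501.03771*, 2015.

Pansari, Pankaj, Russell, Chris, and Kumar, M. Pawan. Worst-case optimal submodular extensions for marginal estimation. In *Artificial Intelligence and Statistics*, 2018. arXiv:1801.06490.

Sontag, David, Meltzer, Talya, Globerson, Amir, Jaakkola, Tommi, and Weiss, Yair. Tightening LP relaxations for MAP using message passing. In *Uncertainty in Artificial Intelligence*, 2008.

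Windheuser, Thomas, Ishikawa, Hiroshi, and Cremers, Daniel. Generalized roof duality for multi-label optimization: Optimal lower bounds and persistency. In *European Conference on Computer Vision*, 2012.

Zhang, Jian. *Higher-Order Inference for Multi-class Log-supermodular Models*. Master's thesis, ETH Zurich, 2015.

Zhang, Jian, Djolonga, Josip, and Krause, Andreas. Higher-order inference for multi-class log-supermodular models. In *IEEE International Conference on Computer Vision*, 2015.
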